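# The Admissible Lower Bounds on Averaging Times in a Viscosity Method for Nonexpansive Semigroups, Variational Inequalities and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen and Hu proposed a viscosity iteration for finding a common solution of an equilibrium problem, a variational inequality, a system of variational inequalities and the fixed point problem of a nonexpansive semigroup. Its $n$th step has a step size $\alpha_n$ and averages the semigroup over a time $t_n$. Their convergence proof needs $t_n\to\infty$. We keep the other parameters away from their degenerate values and take arbitrary sequences $\alpha_n,\tau_n\in[0,1]$. In an infinite-dimensional Hilbert space, we give an explicit condition that is necessary and sufficient for strong convergence for every solvable problem and every choice of positive times $t_n\ge\tau_n$. In finite dimension at least two, a strictly weaker condition is necessary and sufficient, even for one prescribed sequence of times. Neither result assumes monotonicity or bounded variation of any parameter.

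*Keywords: Nonexpansive semigroup; Viscosity method; Averaging time; Equilibrium problem; Variational inequality*

2020 Mathematics Subject Classification: 47H09; 47H20; 47J25

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

A *nonexpansive semigroup* on $H$ is a family $\mathcal T=\{T(s):s\ge0\}$ of nonexpansive self-maps of $H$ with $T(0)=\mathrm{Id}$, $T(s+t)=T(s)T(t)$ and continuous orbits. Its set of common fixed points is $\mathrm{Fix}(\mathcal T)$, and its means are
$$M_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.$$

A map $A:C\to H$ is *$\kappa$-inverse strongly monotone*, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ on $C$. For such a map and a bifunction $\Phi:C\times C\to\mathbb R$, put
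$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \ \forall y\in C\}.$$
The system of variational inequalities of Ceng, Wang and Yao [1] asks for $(x^*,y^*)\in C\times C$ such that
$$\langle\mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C.$$
The first components of its solutions form the fixed point set $\Psi$ of
$$Q=P_C(\mathrm{Id}-\mu_1B_1)P_C(\mathrm{Id}-\mu_2B_2).$$

By a *problem in $H$* we mean a set $C$ together with data of the following kind.

* **(D1)** $\Phi(x,y)+\Phi(y,x)\le0$ on $C\times C$. For all $r>0$ and $x\in H$ there is a point $z=R_rx\in C$ with $\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.
* **(D2)** $A,B_1,B_2:C\to H$ are inverse strongly monotone with constants $\kappa_0,\kappa_1,\kappa_2$, and $0<\mu_i<2\kappa_i$ for $i=1,2$.
* **(D3)** $\mathcal T$ is a nonexpansive semigroup on $H$, and $\Omega=\mathrm{Fix}(\mathcal T)\cap EP(\Phi)\cap VI(C,A)\cap\Psi$ is nonempty.
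* **(D4)** $\phi:H\to H$ is nonexpansive, $D:H\to H$ is Lipschitz and $\bar\gamma$-strongly monotone, and $0<\gamma<\theta\bar\gamma$.

The set $\Omega$ is closed and convex, and $\theta D-\gamma\phi$ is Lipschitz and strongly monotone. Hence there is exactly one point $p$ with $p=P_\Omega(\gamma\phi+\mathrm{Id}-\theta D)p$. To approximate it, Wen and Hu [2] start from $x_1\in H$ and iterate
$$\begin{cases}
u_n=R_{r_n}x_n,\\
z_n=P_C(u_n-\lambda_nAu_n),\\
y_n=\delta_nz_n+(1-\delta_n)Qz_n,\\
w_n=\alpha_n\gamma\phi(x_n)+(\mathrm{Id}-\alpha_n\theta D)y_n,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)M_{t_n}w_n.
\end{cases}\tag{1.1}$$
In their paper $D$ is linear, and $\Phi$ is a sum of two bifunctions for which (D1) holds by [2, Lemma 2.2]. We call the parameters $r_n>0$, $\lambda_n\in(0,2\kappa_0)$ and $\beta_n,\delta_n\in[0,1]$ *nondegenerate* if
$$\liminf r_n>0,\quad 0<\liminf\lambda_n\le\limsup\lambda_n<2\kappa_0,\quad\limsup\beta_n<1,\quad\limsup\delta_n<1.$$

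Scheme (1.1) descends from the methods of Halpern [3] and of Marino and Xu [4]. The means $M_{t_n}$ with $t_n\to\infty$ were used in such methods by Shimizu and Takahashi [5], and together with equilibrium problems by Cianciaruso, Marino and Muglia [6]. Theorem 3.1 of [2] assumes Halpern's conditions
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{1.2}$$
It also assumes $\beta_n,\delta_n\to0$, bounded variation of five parameter sequences, and slow variation of $t_n$. Its proof uses $t_n\to\infty$ as well (see Remark 3.1). Suzuki [7] avoided long averages by designing different algorithms, which evaluate the semigroup at two incommensurable times.

Variation conditions are known to be unnecessary for strongly quasi-nonexpansive sequences of maps. See Aoyama and Kohsaka [8] and, for equilibrium problems combined with systems of variational inequalities, Sulaver [9]. The sharp result closest to ours is also due to Sulaver [10]. It treats a viscosity scheme without a semigroup, in which the resolvent parameter tends to zero. There $\alpha_n=o(r_n^2)$ is shown to be sufficient, with exceptions of finite total weight allowed, and a planar example shows that the exponent is best possible. That condition is not shown to be necessary for general sequences.

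In this paper we determine exactly which lower bounds $t_n\ge\tau_n$ guarantee the convergence of (1.1). An *interval* is a finite set of consecutive positive integers, and $I_j\to\infty$ means $\min I_j\to\infty$. For $\alpha_n,\tau_n\in[0,1]$ put
$$\alpha(I)=\sum_{k\in I}\alpha_k,\qquad\sigma(I)=\sum_{k\in I}\tau_k^2,$$
$$\omega_n=\min\Big\{1,\ \inf_{\ell}\ \alpha([n-\ell+1,n])\Big(\ell+\frac1{\sigma([n-\ell,n-1])}\Big)\Big\}.\tag{1.3}$$
The infimum is over those $1\le\ell<n$ for which the denominator is positive, with $\inf\emptyset=\infty$. Our two conditions are as follows.

* **(W)** $\sum_{n\in I_j}\alpha_n\omega_n\to0$ for all intervals $I_j\to\infty$ with $\alpha(I_j)\le1$.
* **(F)** $\sigma(I_j)\to\infty$ for all intervals $I_j\to\infty$ with $\inf_j\alpha(I_j)>0$.

Theorem 3.1 shows that, in infinite dimension, (1.2) and (W) together are equivalent to convergence for all problems, all nondegenerate parameters and all positive $t_n\ge\tau_n$. Theorem 3.2 shows that (F) takes the place of (W) when $2\le\dim H<\infty$. We know of no earlier criterion of this kind for (1.1).

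The two conditions differ. If $\alpha_n=1/n$, requiring $t_n\ge1$ only at the indices $\lfloor k^\rho\rfloor$ guarantees convergence in finite dimension for every $\rho\ge1$. In infinite dimension it does so exactly when $\rho<2$.

The choice of an index in our sufficiency proof is a discrete form of F. Riesz's rising sun argument. The necessity proof carries a unit vector through successive coordinate directions, an idea familiar from the counterexamples of Baillon [11] and Hundal [12]. We couple this motion with an equilibrium resolvent that returns the vector to its original direction at prescribed times.

## 2 Preliminaries

We write $N_C$ for the normal cone of $C$, and we use three standard facts from [13].

* A monotone operator $G$ is maximal if and only if $\mathrm{Id}+tG$ is onto for one, or equivalently every, $t>0$ (Minty's theorem).
* If $G$ is maximal monotone, $a_j\in Gq_j$, $a_j\to0$ and $q_j\rightharpoonup q$, then $0\in Gq$.
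* If $S:C\to H$ is nonexpansive, $q_j\rightharpoonup q$ and $q_j-Sq_j\to0$, then $Sq=q$ (demiclosedness).

**Lemma 2.1** ([14, Chapters III and IV]). *The nonexpansive semigroups on $H$ are exactly the solution semigroups of $\xi'+G\xi\ni0$, where $G$ is maximal monotone with dense domain. For such a semigroup, $\mathrm{Fix}(\mathcal T)=G^{-1}0$. If $a\in Gq$ and $x\in H$, then*
$$\|T(s)q-q\|\le s\|a\|,\tag{2.1}$$
$$\|T(s)x-q\|^2\le\|x-q\|^2-2\int_0^s\langle a,T(r)x-q\rangle\,dr.\tag{2.2}$$
*If $\xi$ is Lipschitz, $f$ is locally integrable and $\xi'+G\xi\ni f$ almost everywhere, then*
$$\|T(s)\xi(0)-\xi(s)\|\le\int_0^s\|f(r)\|\,dr.\tag{2.3}$$

The next lemma controls a mean over any length of time by the decrease in distance to a fixed point.

**Lemma 2.2.** *Let $p\in\mathrm{Fix}(\mathcal T)$, $w\in H$, $m=M_tw$ and $\Delta=\|w-p\|^2-\|m-p\|^2$. Then $\Delta\ge0$, and there are $q\in H$ and $a\in Gq$ with*
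$$\|m-q\|=t\|a\|\le12\sqrt\Delta.$$

*Proof.* We have
$$\frac1t\int_0^t\|T(r)w-m\|^2dr=\frac1t\int_0^t\|T(r)w-p\|^2dr-\|m-p\|^2\le\Delta.$$
For $r,s\in[0,t/2]$, nonexpansiveness gives
$$\|T(s)m-m\|\le\|m-T(r)w\|+\|T(r+s)w-m\|.$$
Averaging in $r$ and using the Cauchy–Schwarz inequality, we get $\|T(s)m-m\|\le2\sqrt{2\Delta}$. Hence $\|T(s)m-m\|\le6\sqrt\Delta$ for all $s\le t$.

By Minty's theorem, $m=q+ta$ for some $a\in Gq$. Now (2.2), with $x=m$ and $s=t$, yields
$$0\le\|m-q\|^2-2t\langle a,m-q\rangle+12t\|a\|\sqrt\Delta=-\|m-q\|^2+12\|m-q\|\sqrt\Delta.\qquad\square$$

**Lemma 2.3.** *Let the parameters in (1.1) be nondegenerate, and let $q\in K:=EP(\Phi)\cap VI(C,A)\cap\Psi$. There is $c>0$ such that, for all large $n$,*
$$\|x_n-q\|^2-\|y_n-q\|^2\ge c\big(\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-Qz_n\|^2\big).\tag{2.4}$$
*If the left side tends to zero along a subsequence on which $x_n\rightharpoonup x$, then $x\in K$.*

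*Proof.* For $z\in C$ put
$$\mathcal Ez=\{\xi\in H:\Phi(z,y)\ge\langle\xi,y-z\rangle\ \ \forall y\in C\},$$
and put $\mathcal Ez=\emptyset$ for $z\notin C$. By (D1) and Minty's theorem, $\mathcal E$ is maximal monotone and $R_r=(\mathrm{Id}+r\mathcal E)^{-1}$. Thus $R_r$ is firmly nonexpansive, with fixed point set $\mathcal E^{-1}0=EP(\Phi)$.

Consider the inequality
$$\|Sx-Sy\|^2\le\|x-y\|^2-c\|(x-Sx)-(y-Sy)\|^2.$$
It holds with $c=1$ for $R_r$ and $P_C$. It holds with $c=2\kappa/\mu-1$ for $\mathrm{Id}-\mu B$ when $B$ is $\kappa$-inverse strongly monotone. If it holds for two maps with positive constants, then it holds for their composition with half the smaller constant. It therefore holds for $Q$, and for $P_C(\mathrm{Id}-\lambda_nA)$ with a positive constant independent of $n$. Together with
$$\|y_n-q\|^2\le\delta_n\|z_n-q\|^2+(1-\delta_n)\|Qz_n-q\|^2,$$
this proves (2.4).

Along the given subsequence, $u_n\rightharpoonup x$ and $z_n\rightharpoonup x$. The vectors $(x_n-u_n)/r_n\in\mathcal Eu_n$ tend to zero, so $x\in EP(\Phi)$. Passing to a further subsequence, let $\lambda_n\to\lambda\in(0,2\kappa_0)$. Then $u_n-P_C(u_n-\lambda Au_n)\to0$ and $z_n-Qz_n\to0$. Demiclosedness gives $x\in VI(C,A)\cap\Psi$. $\square$

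**Lemma 2.4.** *Assume (1.2). Let $V_n\ge0$ and $g_n$ be bounded sequences such that $V_{n+1}\le(1-c\alpha_n)V_n+\alpha_ng_n$ for large $n$, where $c>0$. If $V_n\not\to0$, then there are $\varepsilon>0$ and intervals $I_j\to\infty$ with*
$$\alpha(I_j)\le1,\qquad\sum_{k\in I_j}\alpha_kg_k\ge\varepsilon.$$

*Proof.* Let $V=\limsup V_n>0$, $g^*>\sup|g_n|$ and $h=\min\{1/2,V/(8g^*)\}$. Choose $n_j\to\infty$ with $V_{n_j}\to V$. By (1.2), there are intervals $I_j=[m_j,n_j-1]\to\infty$ with $h\le\alpha(I_j)\le2h$. For large $j$ and $k\in I_j$ we have $V_k\ge V_{n_j}-2hg^*\ge V/2$. Summing the recursion gives
$$\sum_{k\in I_j}\alpha_kg_k\ge V_{n_j}-V_{m_j}+chV/2.$$
The lower limit of the right side is at least $chV/2$. $\square$

Our counterexamples use the following choices, where $e$ is a unit vector and $\Lambda>0$:
$$A=B_1=B_2=0,\quad D=\mathrm{Id},\quad\theta=r_n=\lambda_n=\mu_i=1,\quad\gamma=\tfrac12,\quad\phi\equiv2\Lambda e,\quad\beta_n=\delta_n=0.\tag{2.5}$$
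Writing $R=R_1$, scheme (1.1) then becomes
$$y_n=Rx_n,\qquad w_n=\alpha_n\Lambda e+(1-\alpha_n)y_n,\qquad x_{n+1}=M_{t_n}w_n.$$

**Lemma 2.5.** *Assume (2.5), $\Omega=\{0\}$ and $\alpha_n\to0$. Suppose there are $\varepsilon,E>0$, intervals $W_j\to\infty$ with $\alpha(W_j)\le3$, and unit vectors $\hat y_n$ for $n\in W_j$, such that*
$$\sum_{n\in W_j}\alpha_n\langle e,\hat y_n\rangle\ge\varepsilon,\qquad\sum_{n,\,n+1\in W_j}\|RM_{t_n}\hat y_n-\hat y_{n+1}\|\le E.$$
*If $\Lambda>2(1+E)/\varepsilon$, then $x_n\not\to0$.*

*Proof.* Suppose $x_n\to0$. Then $y_n\to0$ and $w_n\to0$. Uniformly for $n\in W_j$ as $j\to\infty$,
$$\|w_n-\hat y_n\|^2=\|y_n-\hat y_n\|^2-2\Lambda\alpha_n\langle e,\hat y_n\rangle+o(1)\alpha_n.$$
For large $j$ these distances are at most $2$. Since $y_{n+1}=RM_{t_n}w_n$ and $RM_{t_n}$ is nonexpansive,
$$\|y_{n+1}-\hat y_{n+1}\|^2\le\|w_n-\hat y_n\|^2+4\|RM_{t_n}\hat y_n-\hat y_{n+1}\|$$
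whenever $n,n+1\in W_j$. Summation gives $0\le4-2\Lambda\varepsilon+4E+o(1)$, a contradiction. $\square$

## 3 Main results

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $\{\alpha_n\}$ and $\{\tau_n\}$ be arbitrary sequences in $[0,1]$. The following are equivalent.*

*(a) For every problem in $H$, all nondegenerate parameters, all positive times $t_n\ge\tau_n$ and every $x_1\in H$, the sequence generated by (1.1) converges strongly to $p$.*

*(b) Conditions (1.2) and (W) hold.*

*The implication (b)$\Rightarrow$(a) holds in every real Hilbert space.*

*Proof of (b)$\Rightarrow$(a).* We discard finitely many indices whenever convenient. The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$, with the constant independent of all indices and intervals. Put $b_n=1-\beta_n$, which is bounded away from zero, and $m_n=M_{t_n}w_n$.

**Step 1. Boundedness and the basic recursion.** Let $\zeta=\gamma\phi(p)-\theta Dp$, so that
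$$\langle\zeta,q-p\rangle\le0\qquad\forall q\in\Omega.\tag{3.1}$$
Fix $\nu\in(\gamma,\theta\bar\gamma)$. Since $D$ is Lipschitz and strongly monotone, $\mathrm{Id}-\alpha_n\theta D$ is $(1-\nu\alpha_n)$-Lipschitz for large $n$. As $\|y_n-p\|\le\|x_n-p\|$, it follows that
$$\|w_n-p-\alpha_n\zeta\|\le\big(1-(\nu-\gamma)\alpha_n\big)\|x_n-p\|.$$
Hence $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|\zeta\|/(\nu-\gamma)\}$. All the iterates are therefore bounded, and $\|w_n-y_n\|\lesssim\alpha_n$.

Put $V_n=\|x_n-p\|^2$ and $g_n=2b_n\langle\zeta,w_n-p\rangle$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity of the squared norm give, for some $c>0$,
$$V_{n+1}\le(1-c\alpha_n)V_n+\alpha_ng_n.\tag{3.2}$$

**Step 2. The decrease in distance.** Define the nonnegative numbers
$$\Delta_k=\|w_k-p\|^2-\|m_k-p\|^2,\qquad\Delta'_k=V_k-\|y_k-p\|^2,$$
$$d_{k+1}=\Delta_k+\beta_k\|x_k-m_k\|^2+\Delta'_{k+1},\qquad\eta_k=\sqrt{d_{k+1}}+\alpha_{k+1}.$$
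Expanding the squared norm of $x_{k+1}-p$, we find
$$V_{k+1}=V_k-b_k\big(\Delta'_k+\Delta_k+\beta_k\|x_k-m_k\|^2\big)+b_k\big(\|w_k-p\|^2-\|y_k-p\|^2\big).$$
The last term is $\lesssim\alpha_k$. Summing over an interval $I$ and the index preceding it gives
$$\sum_{k\in I}d_k\lesssim1+\alpha(I).\tag{3.3}$$

We have $\|x_{k+1}-m_k\|=\beta_k\|x_k-m_k\|\le\eta_k$. By (2.4), also $\|w_{k+1}-x_{k+1}\|\lesssim\eta_k$. Thus
$$\|w_{k+1}-M_{t_k}w_k\|\lesssim\eta_k.\tag{3.4}$$
By Lemma 2.2, there are $q_k\in H$ and $a_k\in Gq_k$ with
$$\|w_{k+1}-q_k\|+t_k\|a_k\|\lesssim\eta_k.\tag{3.5}$$
Condition (W) has not been used so far.

**Step 3. The choice of an index.** Suppose that $V_n\not\to0$. Take $\varepsilon$ and $I_j$ from Lemma 2.4, and let $g^*>\sup|g_n|$. By (3.3) and (W), there are $\rho>0$ and positive numbers $\Gamma_j\to\infty$ such that
$$\rho\sum_{k\in I_j}d_k\le\frac\varepsilon4,\qquad\Gamma_j\sum_{k\in I_j}\alpha_k\omega_k\le\frac\varepsilon4.$$
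For $k\in I_j$ put
$$f_k=\alpha_k\Big(g_k-\frac\varepsilon4-\Gamma_j\omega_k\Big)-\rho d_k.$$
Then $\sum_{k\in I_j}f_k\ge\varepsilon/4$. Let $n=n_j$ be the first index at which the partial sums of $f_k$ over $I_j$ attain their maximum. This choice gives
$$\sum_{k=m}^nf_k>0\quad(m\in I_j,\ m\le n),\qquad\alpha([\min I_j,n])\ge\frac{\varepsilon}{4g^*}.\tag{3.6}$$
In particular $f_n>0$, so
$$g_n>\varepsilon/4,\qquad\omega_n\le g^*/\Gamma_j\to0.\tag{3.7}$$

For large $j$ we have $\omega_n<1$, so some $\ell$ attains the value $\omega_n$ in (1.3). Put $J=[n-\ell+1,n]$ and $J'=[n-\ell,n-1]$. Then
$$\ell\,\alpha(J)\le\omega_n,\qquad\alpha(J)\le\omega_n\,\sigma(J').$$
Since $\alpha(J)\to0$, the second part of (3.6) shows that $J\cup J'\subset I_j$ for large $j$. The first part then gives $\rho\sum_{k\in J}d_k\le g^*\alpha(J)$. Consequently $\sum_{i\in J'}\eta_i^2\lesssim\alpha(J)$. Using the Cauchy–Schwarz inequality for the first estimate below, we obtain
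$$\sum_{i\in J'}\eta_i\lesssim\sqrt{\omega_n},\qquad\sum_{i\in J'}\eta_i^2\lesssim\omega_n\,\sigma(J').\tag{3.8}$$

**Step 4. The weak cluster points of $w_{n_j}$ lie in $\Omega$.** Put $\bar t_i=\min\{1,t_i\}\ge\tau_i$. If $t_i\le1$ throughout $J'$, let $J''=J'$. Otherwise let $J''=[i_0,n-1]$, where $i_0$ is the last index of $J'$ with $t_{i_0}>1$. Choose $k\in J''$ minimizing $\eta_k/\bar t_k$.

In the first case, the second estimate in (3.8) gives $\eta_k/\bar t_k\lesssim\sqrt{\omega_n}$. In the second case, $\eta_k/\bar t_k\le\eta_{i_0}\lesssim\sqrt{\omega_n}$. By (3.5), in both cases
$$\|a_k\|\lesssim\eta_k/\bar t_k\lesssim\sqrt{\omega_n}.$$
For $k<i<n$ we have $t_i=\bar t_i$, so the minimality of $k$ gives $t_i\|a_k\|\lesssim\eta_i$. By (2.1),
$$\|w_{i+1}-q_k\|\le\|w_i-q_k\|+t_i\|a_k\|+\|w_{i+1}-M_{t_i}w_i\|.$$
Summing over these $i$ and using (3.4), (3.5) and (3.8), we get
$$\|w_n-q_k\|\lesssim\sum_{i\in J'}\eta_i\lesssim\sqrt{\omega_n}.$$
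Thus $a_k\to0$ and $w_n-q_k\to0$ as $j\to\infty$. Every weak cluster point of $w_{n_j}$ therefore lies in $G^{-1}0=\mathrm{Fix}(\mathcal T)$.

Moreover $\eta_{n_j-1}\to0$, so $\Delta'_{n_j}\to0$ and $w_{n_j}-x_{n_j}\to0$. By Lemma 2.3, these cluster points also lie in $K$, and hence in $\Omega$. Now (3.1) gives $\limsup_jg_{n_j}\le0$, contradicting (3.7). Therefore $x_n\to p$.

*Proof of (a)$\Rightarrow$(b).* First take (2.5), $\Phi=0$ and $T(s)=\mathrm{Id}$. With $C=\{0\}$ we have $p=0$ and $x_{n+1}=\alpha_n\Lambda e$, so (a) forces $\alpha_n\to0$. With $C=H$ and $\phi$ replaced by $\mathrm{Id}$, we have $p=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. So (a) also forces $\sum\alpha_n=\infty$.

Assume now that (1.2) holds and (W) fails. We construct a problem and times $t_n\ge\tau_n$ to which Lemma 2.5 applies.

**Step 5. Short steps, long steps and blocks.** There are $\varepsilon\in(0,1/2]$ and intervals $I_j\to\infty$ with $\alpha(I_j)\le1$ and $\sum_{n\in I_j}\alpha_n\omega_n\ge2\varepsilon$. The set $X_j=\{n\in I_j:\omega_n\ge\varepsilon\}$ then satisfies $\alpha(X_j)\ge\varepsilon$.

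For large $j$ and $n\in X_j$, let $\ell$ be the least positive integer with $\ell\,\alpha([n-\ell+1,n])\ge\varepsilon/2$, and put $J_n=[n-\ell+1,n]$. By (1.2), this integer exists and $2\le\ell<n$. By minimality,
$$(\ell-1)\,\alpha([n-\ell+2,n])<\varepsilon/2.$$
Testing (1.3) with $\ell-1$ and using $\omega_n\ge\varepsilon$ gives the last of the following inequalities; the other two are immediate:
$$\alpha(J_n)\le2,\qquad\frac1{|J_n|}\le\frac2\varepsilon\alpha(J_n),\qquad\sigma(J_n\setminus\{n\})\le\frac2\varepsilon\alpha(J_n).\tag{3.9}$$
By (1.2), both $\min J_n$ and $|J_n|$ tend to infinity with $n$.

Let $W_j$ be the smallest interval containing all $J_n$ with $n\in X_j$. It lies in the union of $I_j$ and one $J_n$, so $\alpha(W_j)\le3$. Passing to a subsequence, we may assume that $\max W_j<\min W_{j+1}$ and that $|J_n|\ge2^j$ for $n\in X_j$.

Call $k\in W_j$ *short* if $k\in J_n\setminus\{n\}$ for some $n\in X_j$, and *long* otherwise. Choose a minimal subfamily of the intervals $J_n\setminus\{n\}$ covering the short indices of $W_j$. Each integer belongs to at most two of them, and hence to at most three of the corresponding $J_n$. By (3.9),
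$$\sum_{k\in W_j\text{ short}}\tau_k^2\le18/\varepsilon.\tag{3.10}$$

The last index of $W_j$ is long. Cut each $W_j$ after every long index, and list all the resulting *blocks* from left to right as $Z_1,Z_2,\dots$. Each $J_n$ lies in a single block.

If $Z_i$ meets $X_j$, let $n(i)$ be the first point of $Z_i\cap X_j$ and put $v_i=\pi/|J_{n(i)}|$. In this case $v_i\le\pi2^{-j}$ and $v_i\le2\pi\alpha(Z_i)/\varepsilon$. For every other block put $v_i=2^{-i}$. It follows that
$$\sum_{Z_i\subset W_j}v_i\le1+6\pi/\varepsilon,\qquad\sum_{i\ge1}v_i^2<\infty.\tag{3.11}$$

**Step 6. The problem.** Choose positive numbers $c_i$ and $s_i$ recursively so that
$$c_i\le v_i,\qquad c_i\sqrt i\le\frac{2^{-i}}{\max\{|Z_1|,\dots,|Z_i|,s_1,\dots,s_{i-1}\}},\qquad s_i=\frac{2^i\pi}{c_i}.$$
Then $s_i\ge1$, and the tails $\chi_i=\sum_{l\ge i}c_l\sqrt l$ satisfy
$$\chi_1\le1,\qquad\chi_i|Z_i|\le2^{1-i},\qquad\chi_{i+1}s_i\le2^{-i}.\tag{3.12}$$

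Let $e=e_0,e_1,e_2,\dots$ be orthonormal in $H$, and let $C$ be the closed convex cone they generate. For $x\in C$, the cone $N_C(x)$ consists of the vectors that are orthogonal to $x$ and have nonpositive inner product with every $e_l$. Put $\bar e_l=e_0+\dots+e_{l-1}$ and $v=\sum_{i\ge1}v_ie_i$, and define
$$L_lx=c_l\big(\langle x,e_l\rangle\bar e_l-\langle x,\bar e_l\rangle e_l\big),\qquad L=\sum_{l\ge1}L_l,\qquad Ux=\langle x,e_0\rangle v-\langle x,v\rangle e_0.$$
These operators are bounded and skew-adjoint, with $\|L_l\|=c_l\sqrt l$ and $\|L\|\le1$. Set
$$G=L+\partial\,\mathrm{dist}(\cdot,C),\qquad\Phi(x,y)=\langle Ux,y-x\rangle.$$

The operator $G$ is maximal monotone with domain $H$, so it generates a nonexpansive semigroup $\mathcal T$ on $H$. At a point $x\in C$, the subdifferential of $\mathrm{dist}(\cdot,C)$ is the intersection of $N_C(x)$ with the closed unit ball. The bifunction $\Phi$ satisfies (D1), because $U+N_C$ is maximal monotone. Its resolvent $R=R_1$ is characterized by
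$$z=Rx\iff z\in C\ \text{ and }\ x-z-Uz\in N_C(z).\tag{3.13}$$
The remaining data are those of (2.5).

We check that $\Omega=\{0\}$. Clearly $0\in\Omega$. If $x\in C$ and $0\in Gx$, then $\langle-Lx,e_l\rangle\le0$ for every $l\ge1$. This says
$$c_l\langle x,\bar e_l\rangle\le\sum_{m>l}c_m\langle x,e_m\rangle\le\chi_{l+1}\|x\|.$$
By (3.12), $\chi_{l+1}/c_l\to0$. The numbers $\langle x,\bar e_l\rangle$ are the partial sums of the nonnegative coordinates of $x$, so $x=0$.

**Step 7. Three estimates.** For $i\ge1$ and $\psi\in[0,\pi/2]$ put
$$Y_i(\psi)=\cos\psi\,e_0+\sin\psi\,e_i,\qquad c^{(i)}=\sum_{1\le l<i}c_le_l.$$

*(i) If $y\in C$ is a unit vector in $H_i=\mathrm{span}\{e_0,\dots,e_i\}$, then $\|M_{s_i}y-e_i\|\le2^{1-i}$.*

The operator $L^{(i)}=L_1+\dots+L_i$ maps $H_i$ into itself. In $H_i$, let $\xi$ be the Lipschitz solution of the maximal monotone evolution
$$\xi'+L^{(i)}\xi+\mathbf n=0,\qquad\mathbf n\in N_{C\cap H_i}(\xi),\qquad\xi(0)=y,$$
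where the normal cone is taken in $H_i$. Since $L^{(i)}\xi$ and $\mathbf n$ are both orthogonal to $\xi$, we have $\|\xi\|\equiv1$.

For almost every $s$, the function $r\mapsto\langle\mathbf n(s),\xi(r)\rangle$ has a maximum at $r=s$. Hence $\langle\mathbf n,\xi'\rangle=0$, and so $\|\mathbf n\|\le\|L^{(i)}\xi\|\le1$. Also $\mathbf n\in N_C(\xi)$. Therefore $\xi'+G\xi\ni(L-L^{(i)})\xi$, and (2.3) gives
$$\|T(s)y-\xi(s)\|\le s\chi_{i+1}.$$

The coordinate $\xi_i=\langle\xi,e_i\rangle$ satisfies
$$\xi_i'\ge c_i\langle\xi,\bar e_i\rangle\ge c_i\sqrt{1-\xi_i^2}.$$
Thus $\xi(s)=e_i$ for all $s\ge\pi/(2c_i)$. Averaging over $[0,s_i]$, we obtain
$$\|M_{s_i}y-e_i\|\le s_i\chi_{i+1}+\frac{\pi}{c_is_i}\le2^{1-i}.$$

*(ii) If $0<t\le1$, then $\big\|M_tY_i(\psi)-Y_i(\psi)-\frac t2\cos\psi\,c^{(i)}\big\|\le\chi_i+t^2$.*

For $l<i$ we have $L_lY_i(\psi)=-c_l\cos\psi\,e_l$. Hence the path $\xi(s)=Y_i(\psi)+s\cos\psi\,c^{(i)}$ satisfies $\|\xi'+L\xi\|\le\chi_i+s$. This path stays in $C$, so $L\xi\in G\xi$. Apply (2.3) and average over $[0,t]$.

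*(iii) If $0\le t\le1$ and $\tilde\psi=\max\{0,\psi-v_i\}$, then*
$$\Big\|R\Big(Y_i(\psi)+\frac t2\cos\psi\,c^{(i)}\Big)-Y_i(\tilde\psi)\Big\|\le\frac12(\psi-\tilde\psi)^2.$$

Put $z=Y_i(\tilde\psi)$ and $x=z+(\psi-\tilde\psi)Y_i'(\tilde\psi)+\frac t2\cos\psi\,c^{(i)}$. Since
$$Uz=v_iY_i'(\tilde\psi)+\cos\tilde\psi\sum_{l\ge1,\,l\ne i}v_le_l,$$
we have
$$x-z-Uz=(\psi-\tilde\psi-v_i)Y_i'(\tilde\psi)+\Big(\frac t2\cos\psi\,c^{(i)}-\cos\tilde\psi\sum_{l\ge1,\,l\ne i}v_le_l\Big).$$
The first term vanishes unless $\tilde\psi=0$. In that case it is a nonpositive multiple of $e_i$, and $z=e_0$. The second term is orthogonal to $z$. Its coordinates are nonpositive, because $c_l\le v_l$ and $\cos\psi\le\cos\tilde\psi$. Thus $Rx=z$ by (3.13). The estimate now follows from Taylor's formula for $Y_i$ and the nonexpansiveness of $R$.

**Step 8. The times and the comparison sequence.** Define
$$t_k=\begin{cases}\max\{\tau_k,2^{-k}\},&k\text{ short},\\ s_{i+1},&k=\max Z_i,\\ 1,&k\notin\bigcup_jW_j.\end{cases}$$
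These times are positive, and $t_k\ge\tau_k$. For $n\in Z_i$ put
$$\psi_n=\max\Big\{0,\ \frac\pi2-(n-\min Z_i+1)v_i\Big\},\qquad\hat y_n=Y_i(\psi_n).$$
We always have $\langle e,\hat y_n\rangle\ge0$. If $n\in Z_i\cap X_j$, then $n-\min Z_i+1\ge|J_{n(i)}|$, and so $\hat y_n=e$. Hence
$$\sum_{n\in W_j}\alpha_n\langle e,\hat y_n\rangle\ge\alpha(X_j)\ge\varepsilon.$$

It remains to bound the errors $\|RM_{t_n}\hat y_n-\hat y_{n+1}\|$ for $n,n+1\in W_j$.

* If $n,n+1\in Z_i$, then $n$ is short. By (ii) and (iii), the error is at most $\chi_i+t_n^2+\frac12(\psi_n-\psi_{n+1})^2$.
* If $n=\max Z_{i-1}$ and $n+1=\min Z_i$, then $t_n=s_i$. By (i), and by (iii) with $\psi=\pi/2$, the error is at most $2^{1-i}+\frac12(\pi/2-\psi_{n+1})^2$.

The angle decrements belonging to $Z_i$ are each at most $v_i$, and their sum is at most $\pi/2$. Half the sum of their squares is therefore at most $v_i$. By (3.10), (3.11) and (3.12), the total error over $W_j$ is at most
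$$\sum_{i\ge1}2^{2-i}+\frac{18}\varepsilon+\sum_{k\ge1}4^{-k}+1+\frac{6\pi}\varepsilon.$$
This bound does not depend on $j$. By Lemma 2.5, $x_n\not\to0=p$ when $\Lambda$ is large. Thus (a) fails. $\square$

The counterexample uses a new coordinate for each block. In finite dimension a weaker condition suffices.

**Theorem 3.2.** *Let $\alpha_n\in[0,1]$ satisfy (1.2), let $t_n>0$ be given, and put $\tau_n=\min\{1,t_n\}$.*

*(a) If $\dim H<\infty$ and (F) holds, then (1.1) converges to $p$ for every problem in $H$, all nondegenerate parameters and every $x_1$.*

*(b) If $\dim H\ge2$ and (F) fails, then there is a problem in $H$, with the choices (2.5), for which (1.1) does not converge strongly to a point of $\Omega$.*

*Proof.* (a) Steps 1 and 2 above apply. Fix $h\in(0,1/2]$. For each large $n$, choose an interval $I$ ending at $n-1$ with $h\le\alpha(I)\le2h$. These intervals tend to infinity with $n$. By (3.3), $\sum_{k\in I}\eta_k^2$ is bounded, whereas $\sigma(I)\to\infty$ by (F). So there is $k=k(n)\in I$ with $\eta_k/\tau_k\to0$.

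In particular $\eta_k\to0$. By (3.5), $a_k\to0$ and $x_{k+1}-q_k\to0$. Also $\Delta'_{k+1}\to0$. By maximal monotonicity of $G$ and Lemma 2.3, every cluster point of $x_{k(n)+1}$ lies in $\Omega$. Compactness then gives $\mathrm{dist}(x_{k(n)+1},\Omega)\to0$.

For every $q\in\Omega$ we have $\|x_{i+1}-q\|\le\|x_i-q\|+\|w_i-y_i\|$. Since $\|w_i-y_i\|\lesssim\alpha_i$, it follows that $\limsup_n\mathrm{dist}(x_n,\Omega)\lesssim h$. Letting $h\to0$ gives $\mathrm{dist}(x_n,\Omega)\to0$, and hence $\mathrm{dist}(w_n,\Omega)\to0$. By (3.1), $\limsup g_n\le0$. Now (3.2) and Lemma 2.4 give $x_n\to p$.

(b) We use the semigroup analogue of [10, Example 5.2]. Let $T(s)$ rotate a plane containing $e$ through the angle $s$ and fix its orthogonal complement. Take $C=\mathbb Re$ and $\Phi=0$. Then $R=P_C$, $\Omega=\{0\}$, and
$$\|RM_{t_n}e-e\|=1-\frac{\sin t_n}{t_n}\le2\tau_n^2.$$
Since (F) fails, there are $\varepsilon\in(0,1]$ and intervals $W_j\to\infty$ with $\alpha(W_j)\ge\varepsilon$ and $\sup_j\sigma(W_j)<\infty$. By shortening them we may also assume $\alpha(W_j)\le2$. Apply Lemma 2.5 with $\hat y_n=e$. $\square$

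In the following corollaries the parameters $r_n,\lambda_n,\beta_n,\delta_n$ are nondegenerate.

**Corollary 3.3.** *Consider any problem in any real Hilbert space, and let $\alpha_n\in[0,1]$ satisfy (1.2). Then (1.1) converges strongly to $p$ under either of the following conditions:*

*(i) there are $N\ge1$ and $t>0$ such that, among any $N$ consecutive times $t_n$, at least one is $\ge t$;*

*(ii) $\alpha_n/t_{n-1}^2\to0$.*

*Proof.* Put $\tau_n=\min\{1,t_n\}$. In (1.3), take $\ell=N$ in case (i) and $\ell=1$ in case (ii). In both cases $\omega_n\to0$, which implies (W). $\square$

**Corollary 3.4.** *Let $\dim H\ge2$, $\alpha_n=n^{-a}$ and $t_n=n^{-b}$, where $0<a\le1$ and $b\ge0$. Then (1.1) converges strongly to $p$ for all problems, parameters and starting points if and only if $2b<a$.*

*Proof.* If $2b<a$, use Corollary 3.3(ii). Otherwise $\sigma(I)\le\alpha(I)$ for every interval $I$, so (F) fails and Theorem 3.2(b) applies. $\square$

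**Corollary 3.5.** *Let $\alpha_n=1/n$ and $\rho\ge1$. Consider all positive sequences $\{t_n\}$ with $t_n\ge1$ at the indices $n=\lfloor k^\rho\rfloor$, $k\ge1$. If $\dim H<\infty$, then (1.1) converges to $p$ for all such sequences and all problems, parameters and starting points. If $\dim H=\infty$, the same statement holds if and only if $\rho<2$.*

*Proof.* Call the indices $\lfloor k^\rho\rfloor$ marked. Put $\tau_n=1$ at marked indices and $\tau_n=0$ elsewhere. The gaps between marked indices near $n$ are $O(n^{1-1/\rho})=o(n)$. Hence (F) holds for $\tau_n$, and therefore also for $\min\{1,t_n\}$. This settles the finite-dimensional case.

If $\rho<2$, let $\ell$ be the distance from $n$ to the last marked index before it. Then $\ell=o(\sqrt n)$, and $\omega_n\le\ell(\ell+1)/(n-\ell)\to0$. So (W) holds.

If $\rho\ge2$, there are at most $\sqrt{2N+1}$ marked indices up to $2N$. For large $N$, at least $N/4$ integers $n\in[N,2N]$ therefore have no marked index among their $\lfloor\sqrt N/2\rfloor$ predecessors. For these $n$, every $\ell$ allowed in (1.3) exceeds $\sqrt N/2$, and so $\omega_n\ge1/8$. Thus $\sum_{n=N}^{2N}\alpha_n\omega_n\ge1/64$, while $\alpha([N,2N])\le1$. Condition (W) fails, and Theorem 3.1 completes the proof. $\square$

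*Remark 3.1.* The statement of [2, Theorem 3.1] does not list the assumption $t_n\to\infty$, although its proof uses it at formula (3.11) of that paper. Without it the statement is false. Indeed, the choices (2.5) with $\alpha_n=n^{-1/2}$ and $t_n=n^{-1/4}$ satisfy all the listed conditions, and the example in Theorem 3.2(b) then fails to converge to the common solution. With $t_n\to\infty$ added, that theorem is a special case of Corollary 3.3(i). Its six variation conditions can be dropped, and $\beta_n,\delta_n\to0$ can be weakened to $\limsup\beta_n<1$ and $\limsup\delta_n<1$.

*Remark 3.2.* The necessity in Theorem 3.1 concerns the whole family of times $t_n\ge\tau_n$. For one prescribed sequence $\{t_n\}$ in infinite dimension, assume (1.2) and put $\tau_n=\min\{1,t_n\}$. We have shown that (W) is then sufficient, and (F) necessary, for convergence on all problems with all nondegenerate parameters. We do not claim an exact criterion in that setting.
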